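# Hénon–Devaney Chaos Near the Degenerate Cylinder of a Minimum-Energy Pendulum Swing-Up Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Hamiltonian system of minimum-energy control for a pendulum on a massless cart. Its free oscillations form an invariant cylinder on which, by Sakamoto's computations, all Floquet multipliers equal one. We ask whether the nearby extremals are integrable, and prove that they are not. On the level $H=-\varepsilon^2$, the rescaled return map near the separatrix converges as $\varepsilon\to0$ to the Hénon–Devaney map of the restricted three-body problem. The convergence is $C^1$ on compact sets off the singular line of that map. For each $N$ and small $\varepsilon$, every sequence of "go over the top" and "turn back" with runs of length at most $N$ is therefore realized by an extremal in a hyperbolic set, and all finite arcs of this extremal are locally optimal. The irregular motion also extends along the cylinder. Given a tolerance, on every sufficiently small level one can prescribe, within that tolerance, the successive energies to which an extremal descends between passages over the top. Every finite prescription is met by an extremal that starts at rest hanging and ends at rest upright.

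## I. Introduction

Pendulum swing-up is a standard example of an optimal control problem with many extremals. Their multiplicity has been explored through the stable manifold of the associated Hamiltonian system [2], [3], and the resulting nonsmooth value function is studied in [4]. Sakamoto [1] considered the case in which only the control is penalized. The free oscillations then form an invariant cylinder $\Gamma$ of extremals. His computations give a single $4\times4$ Jordan block with eigenvalue one as their monodromy, which points to slow, non-exponential drift near $\Gamma$.

The free pendulum is integrable and the linearization along $\Gamma$ shows no hyperbolicity. It is thus natural to ask whether extremals with small control are integrable as well. To our knowledge this has not been examined. Nonintegrability is known for the minimum-time Kepler problem [5], and chaos for certain chattering problems [6]. Hamiltonians of the present form, with dissipative drift, are typically nonintegrable [7]. The closest general theory is that of Turaev and Shilnikov [8], [9] on homoclinic loops to a Hamiltonian saddle. For a figure-eight, such as the boundary of $\Gamma$, it yields only isolated periodic orbits on nearby levels. However, it assumes simple leading eigenvalues, and here they are double.

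In this paper we analyze the levels $H=-\varepsilon^2$, for small $\varepsilon$, of the normalized pendulum of [1]. We show that the energies at the successive highest points of a motion near the separatrix, divided by a fixed multiple of $\varepsilon$, obey in the limit

$$z_{n+1}-2z_n+z_{n-1}=-1/z_n$$

(Theorem 3.2). This is Hénon's map from the restricted three-body problem, which Devaney related to the baker transformation [10], [11]. We deduce horseshoes of locally optimal extremals and the absence of a second analytic integral (Theorem 4.1). We then show that extremals can descend and climb $\Gamma$ according to any sequence of energies, up to a tolerance fixed before $\varepsilon$. For finite sequences, they can be chosen to perform an exact swing-up (Theorem 5.1).

The proofs adapt several established ideas: the separatrix map [12], averaging up to a separatrix [13] and in control [14], and the path-crossing argument for topological horseshoes [15]. The main new step is a set of estimates for one swing that hold uniformly from the interior of $\Gamma$ to within nearly $\varepsilon$ of the separatrix. The standard theorems we use are stated in the Appendix.

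## II. Problem setting

We use the normalization of [1, Eq. (6)]. With $y\in\mathbb R/2\pi\mathbb Z$ measured from the hanging position, the pendulum is

$$m(y)\ddot y+\tfrac12m'(y)\dot y^2+\sin y=u\cos y,\qquad m(y)=1+3\sin^2y.\tag{1}$$

Write it as $\dot x=f(x)+g(x)u$ with $x=(y,\dot y)$. The cost $\frac12\int u^2dt$ leads to the Hamiltonian

$$H(x,p)=p^\top f-\tfrac12(p^\top g)^2,\qquad u=-p^\top g,\tag{2}$$

whose solutions are called *extremals*. The energy

$$E=\tfrac12m\dot y^2-\cos y-1$$

equals $-2$ at the hanging equilibrium and $0$ on the separatrix. The invariant cylinder is $\Gamma=\{p=0,\ -2<E<0\}$.

An extremal starting at rest in the hanging position has $H=-\frac12u(0)^2$. Hence every swing-up extremal with $u(0)\ne0$ lies on a level $H=-\varepsilon^2$. This is also the level selected by the cost

$$J_\varepsilon=\int\left(\tfrac12u^2+\varepsilon^2\right)dt\tag{3}$$

when the duration is free.

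*Problem statement:*

**Problem 1.** Decide whether (2) is integrable near the closure of $\Gamma$, and identify its limiting dynamics near the separatrix as $\varepsilon\to0$.

**Problem 2.** Determine which sequences of descents and ascents along $\Gamma$ an extremal, in particular a swing-up extremal, can perform.

Throughout, $\varepsilon>0$ is small and $L=\log(1/\varepsilon)$. The symbol $\tilde O(r)$ denotes a quantity bounded by $CL^Cr$ with $C$ independent of $\varepsilon$. The relation $\asymp$ means equality up to bounded positive factors. We identify $(x,p)$ with $(-x,-p)$ when convenient, since this symmetry preserves $H$ and $E$.

## III. Return map analysis

### A. Coordinates adapted to the free motion

Let $X(\tau,E)=(Y,Y_\tau)$ be the free motion of energy $E>-2$ with $Y(0,E)=0$ and $Y_\tau(0,E)>0$. Let $P(E)$ be the time of its first return to $y=0$, with $P(0)=\infty$. Put

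$$F=\sin Y,\qquad G(E)=\int_{-P/2}^{P/2}F_\tau^2\,d\tau,\qquad G_0=G(0)>0.$$

Clearly $P$ decreases for $E>0$. For $E<0$, the usual substitution gives

$$P=2\int_0^{\pi/2}\Big(12s+\frac1{1-s}\Big)^{1/2}d\varphi,\qquad s=\tfrac12(E+2)\sin^2\varphi,$$

so $P'>0$. Therefore each slice $\tau=\text{const}$ of

$$D=\{(\tau,E):|\tau|\le P(E)/2\}$$

is an interval containing $E=0$. This permits the mean value theorem in $E$ on $D$. We write $\rho=\exp|\tau|$. All estimates below are uniform for $E$ in compact subsets of $(-2,\infty)$.

The upright point is a saddle of the free motion with exponents $\pm1$. Integrating its normal form (Theorem A) gives $P=-\alpha(E)\log|E|+\beta_\pm(E)$, with $\alpha,\beta_\pm$ analytic at $0$ and $\alpha(0)=1$. Thus

$$P=-\log|E|+O(1),\qquad P'=-1/E+O(P),\qquad P''=E^{-2}+O(1/|E|).\tag{4}$$

The normal form also shows that, on $D$, the point $X$ lies within $O(1/\rho)$ of the saddle. Hence
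$$Df(X)=\begin{bmatrix}0&1\\1&0\end{bmatrix}+O(1/\rho).$$
By Gronwall's inequality, the transition matrix from $\tau'$ to $\tau\ge\tau'\ge0$ is $O(\exp(\tau-\tau'))$. The derivative $\partial_E^jX$ solves the variational equation with no forcing for $j=1$, and with forcing $O(\rho^j)$ for $j=2,3$. Since $Y$ is odd in $\tau$, we obtain on all of $D$

$$F_\tau=O(1/\rho),\qquad \partial_E^jF,\ \partial_E^jF_\tau=O(\rho^j)\quad(j=1,2,3).\tag{5}$$

In particular $\partial_E(F_\tau^2)=O(1)$. For $E<0$, $F_\tau$ vanishes at $\tau=\pm P/2$. It follows that

$$\begin{gathered}G\asymp1,\qquad G=G_0+O(|E|P),\\ G'=2\int_{-P/2}^{P/2}F_\tau F_{\tau E}\,d\tau=O(P),\qquad G''=O(1/|E|)\qquad(E<0).\end{gathered}\tag{6}$$

In the variables $(y,m\dot y)$, equation (1) is Hamiltonian with Hamiltonian $E-u\sin y$, and $(\tau,E)$ are canonical coordinates. Define $\lambda,\mu$ by $p^\top dx=-\lambda\,dE-\mu\,d\tau$. On $H=-\varepsilon^2$ the extremals satisfy

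$$u=\lambda F_\tau-\mu F_E,\qquad\mu=\varepsilon^2-\tfrac12u^2,\tag{7}$$

$$\dot\tau=1-uF_E,\qquad\dot E=uF_\tau,\qquad\dot\lambda=-u(\lambda F_{\tau E}-\mu F_{EE}).\tag{8}$$

A point with $\tau=P(E)/2$ is called an *apex*. There the pendulum *goes over the top* if $E>0$ and *turns back* if $E<0$. Since $X(\tau+P,E)=\pm X(\tau,E)$, at an apex we may change coordinates by

$$(\tau,E,\lambda,\mu)\mapsto(\tau-P(E),\ E,\ \lambda+\mu P'(E),\ \mu).\tag{9}$$

Let $\Sigma$ be the section $\{y=0,\ \dot y\ne0,\ H=-\varepsilon^2\}$ modulo the symmetry. On it $\tau=0$ and $F_E=0$. Hence $E$ and $\lambda=u/\dot y$ are coordinates on $\Sigma$. We denote the return map by $R_\varepsilon$, and call an arc between consecutive returns a *passage*. The function

$$\hat a=E+\tfrac12G_0\lambda$$

on $\Sigma$ will predict the energy at the next apex.

### B. Estimates for one passage

Consider a point $(E^-,\lambda^-)\in\Sigma$ with

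$$|\lambda^-|\le\varepsilon L,\qquad|\hat a|\ge\varepsilon/L.\tag{10}$$

We work in the region where $(\tau,E)\in D$, $\rho^2\le L^2/\varepsilon$ and $|\lambda|\le\varepsilon L^2$. By (5) and (7),

$$uF_E-\tfrac12(uF_E)^2=\lambda F_\tau F_E-\varepsilon^2F_E^2=\tilde O(\varepsilon).$$

Since $uF_E$ starts at zero, continuity gives $\chi:=1-uF_E=1+\tilde O(\varepsilon)$. Then (7) yields

$$u=\tilde O(\varepsilon/\rho),\qquad\mu=\tilde O(\varepsilon^2),\qquad u=\lambda F_\tau+\tilde O(\varepsilon^2\rho).\tag{11}$$

We may use $\tau$ as independent variable, and (8) becomes

$$\begin{aligned}dE/d\tau&=\lambda F_\tau^2+\tilde O(\varepsilon^2),&\qquad dE/d\tau&=\tilde O(\varepsilon/\rho^2),\\ d\lambda/d\tau&=-\lambda^2F_\tau F_{\tau E}+\tilde O(\varepsilon^3\rho^2),&\qquad d\lambda/d\tau&=\tilde O(\varepsilon^2).\end{aligned}\tag{12}$$

The range of $\tau$ has length $O(L)$. So $\lambda$ changes by $\tilde O(\varepsilon^2)$ and $E$ by $\tilde O(\varepsilon)$. Where $|\tau|=P/2$ we have $P'=O(\rho^2)$, so that $dP(E)/d\tau=\tilde O(\varepsilon)$. The boundary $\tau=P/2$ is therefore crossed transversally outward, and $\tau=-P/2$ inward.

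*1) From the section to the apex.* Stop the orbit when it first reaches an apex or $\rho^2=L^2/\varepsilon$. Let $a$ be its energy at that moment. By (12), $E(\tau)-a=\tilde O(\varepsilon/\rho^2)$. Replacing $E(\tau)$ by $a$ in the first equation of (12) and integrating gives

$$a=E^-+\tfrac12G(a)\lambda^-+\tilde O(\varepsilon^2).\tag{13}$$

This holds for both kinds of stop, because the part of $G(a)$ coming from $\rho^2>L^2/\varepsilon$ is $\tilde O(\varepsilon)$. By (6), $a-\hat a=\tilde O(\varepsilon|a|+\varepsilon^2)$, and (10) gives $a=\hat a(1+\tilde O(\varepsilon))$. At the stop we then have $\rho^2=O(1/|a|)=O(L/\varepsilon)$. Hence the stop is an apex.

*2) From the apex to the section.* Apply (9). The new value of $\dot\tau$ is again $1+\tilde O(\varepsilon)$. At the apex $u^2=\tilde O(\varepsilon^2|a|)$, so $\lambda$ jumps by

$$\mu P'(a)=-\varepsilon^2/a+\tilde O(\varepsilon^2)=O(\varepsilon L).$$

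The orbit thus stays in the working region until it reaches $\tau=0$ at a point $(E^+,\lambda^+)$. The computation leading to (13) applies to this half as well. On both halves $p=\tilde O(\varepsilon)$, because $|dE|=O(1)$ and $|d\tau|=O(\rho)$.

*3) A refinement when $a<0$.* Now $F_\tau=0$ at the apex, so $u=\tilde O(\varepsilon^2\rho)$ there. The jump is therefore $\varepsilon^2P'(a)+\tilde O(\varepsilon^3/|a|)$.

In the equation for $d\lambda/d\tau$, replace $E(\tau)$ by $a$. The error is $\tilde O(\varepsilon^3)$, since $\partial_E(F_\tau F_{\tau E})=O(\rho^2)$. Next replace $\lambda(\tau)$ by $\lambda^-$, with error $\tilde O(\varepsilon^3/|a|)$. Finally integrate over both halves, using (6) and $\int\rho^2d\tau=O(1/|a|)$. We have proved the following.

**Proposition 3.1.** *Under (10), with $E^-$ in a fixed compact subset of $(-2,\infty)$ and $\varepsilon$ small, the extremal returns transversally to $\Sigma$ after exactly one apex. The apex energy is $a=\hat a(1+\tilde O(\varepsilon))$ and the return time is $P(a)+\tilde O(\varepsilon)$. Along the passage, $p$ and $E-a$ are $\tilde O(\varepsilon)$. Moreover, (13) holds and*

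$$E^+=a+\tfrac12G(a)\lambda^++\tilde O(\varepsilon^2),\qquad\lambda^+=\lambda^--\varepsilon^2/a+\tilde O(\varepsilon^2).\tag{14}$$

*If $a<0$, then*

$$\lambda^+=\lambda^-+\varepsilon^2P'(a)-\tfrac12G'(a)(\lambda^-)^2+\tilde O(\varepsilon^3/|a|).\tag{15}$$

### C. Variational equation and the limit map

Assume in addition that $|\hat a|\le\varepsilon L$. Regard $u$ as the function of $(\tau,E,\lambda)$ defined by (7), and put $\kappa=\frac12u^2$. Differentiating (7) gives

$$\chi u_\lambda=F_\tau,\qquad\chi u_E=\lambda F_{\tau E}-\mu F_{EE}.$$

Hence $dE/d\tau=\kappa_\lambda$ and $d\lambda/d\tau=-\kappa_E$. Differentiating once more and using (5) and (11), we find

$$u_\lambda,\ u_{\lambda\lambda}=O(1/\rho),\qquad u_E=\tilde O(\varepsilon\rho),\qquad u_{\lambda E}=O(\rho),\qquad u_{EE}=\tilde O(\varepsilon\rho^2).$$

Since $E=\tilde O(\varepsilon)$ along the passage, it follows that

$$\kappa_{\lambda\lambda}=F_\tau(\tau,0)^2+\tilde O(\varepsilon),\qquad\kappa_{\lambda E},\ \kappa_{EE}=\tilde O(\varepsilon).$$

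Consider a variation $\delta=(\delta E,\delta\lambda)$ at fixed $\tau$. At the apex, $\kappa_\lambda$ and $\kappa_E$ are $\tilde O(\varepsilon^2)$ in both charts, so $\delta\mu=\tilde O(\varepsilon^2)|\delta|$. The change (9) sends the variation to

$$(\delta\tau,\delta E,\delta\lambda)=(-P'\delta E,\ \ \delta E,\ \ \delta\lambda+\mu P''\delta E+P'\delta\mu).$$

Here $P'=\tilde O(1/\varepsilon)$ and $\mu P''=\varepsilon^2/\hat a^2+\tilde O(\varepsilon)$. We restore $\delta\tau=0$ by subtracting a multiple of the flow direction $(1,\kappa_\lambda,-\kappa_E)$. This changes $\delta$ by only $\tilde O(\varepsilon)|\delta|$.

Up to errors $\tilde O(\varepsilon)$, the variation is therefore transported by

$$\begin{bmatrix}1&\int F_\tau(\tau,0)^2d\tau\\0&1\end{bmatrix}\ \text{within a half passage},\qquad\begin{bmatrix}1&0\\\varepsilon^2/\hat a^2&1\end{bmatrix}\ \text{at the apex}.\tag{16}$$

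Over a complete half passage the integral equals $G_0/2+\tilde O(\varepsilon)$.

Now introduce on $\Sigma$ the coordinates

$$z=\frac{\hat a}{\varepsilon\sqrt{G_0}},\qquad v=\frac{\sqrt{G_0}\,\lambda}{\varepsilon}.$$

Formula (14) gives $v^+=v-1/z+\tilde O(\varepsilon)$ and $z^+=z+v^++\tilde O(\varepsilon)$. The product of the three matrices in (16) is the derivative of this limiting map, written in the variables $(E,\lambda)$. This settles the second part of Problem 1.

**Theorem 3.2.** *On each compact subset of $\{z\ne0\}$, the return map $R_\varepsilon$ is defined for small $\varepsilon$. It differs by $\tilde O(\varepsilon)$ in the $C^1$ norm from*

$$\mathcal D(z,v)=\Big(z+v-\frac1z,\ \ v-\frac1z\Big).\tag{17}$$

*The pendulum goes over the top if $z>0$ and turns back if $z<0$.*

**Remark 3.1.** In the variables $(\xi,z)=(-v,z)$, the map (17) takes the form $(\xi+1/z,\ z-\xi-1/z)$ used in [10].

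**Remark 3.2.** The sign of $H$ matters. On $H=+\varepsilon^2$ the same proof gives the recurrence $z_{n+1}-2z_n+z_{n-1}=1/z_n$. There $|z_n|$ is strictly convex in $n$, so the limit map has no bounded orbit.

## IV. Horseshoes of locally optimal extremals

### A. Bounded orbits of the limit map

For $N\ge2$, let $\mathcal S_N\subset\{+,-\}^{\mathbb Z}$ consist of the sequences whose runs of equal symbols have length at most $N$. The coding of $\mathcal D$ by signs is due to Devaney [10]. We include a short proof of the part we need. Orbits of $\mathcal D$ are the solutions of

$$2z_n-z_{n+1}-z_{n-1}=1/z_n,\qquad v_n=z_n-z_{n-1}.\tag{18}$$

Suppose that the signs of a solution form a sequence in $\mathcal S_N$. Multiply (18) by $z_n$ and sum over a maximal run $i\le n\le j$. Since $z_iz_{i-1}\le0$ and $z_jz_{j+1}\le0$, we get

$$z_i^2+\sum_{i\le n<j}(z_{n+1}-z_n)^2+z_j^2\le N.$$

The Cauchy–Schwarz inequality gives $|z_n|\le N$, and then (18) gives $|z_n|\ge1/(4N)$.

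Given $\sigma\in\mathcal S_N$, minimize

$$\sum_{-k\le n<k}\tfrac12(z_{n+1}-z_n)^2-\sum_{|n|<k}\log|z_n|$$

subject to $z_{\pm k}=0$ and $\sigma_nz_n>0$ for $|n|<k$. A minimizer exists. It solves (18) for $|n|<k$ and obeys the same bounds. Letting $k\to\infty$ along a subsequence produces a solution with signs $\sigma$.

This solution is unique. Indeed, the difference $\Delta$ of two such solutions $z,z'$ satisfies

$$\Delta_{n+1}+\Delta_{n-1}=\big(2+1/(z_nz_n')\big)\Delta_n.$$

Hence $(2+N^{-2})\sup|\Delta|\le2\sup|\Delta|$, and $\Delta=0$.

These solutions form a compact invariant set, on which the sign sequence conjugates $\mathcal D$ to the shift on $\mathcal S_N$. The derivative

$$D\mathcal D=\begin{bmatrix}1+z^{-2}&1\\z^{-2}&1\end{bmatrix}$$

has positive entries and determinant one, so the set is hyperbolic by the cone criterion. By Theorem 3.2 and Theorem B, it persists as a hyperbolic set $K_{N,\varepsilon}$ of $R_\varepsilon$ with the same coding.

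The shift on $\mathcal S_N$ has entropy $\log\beta_N$, where $\beta_N$ is the positive root of $\beta^N=\beta^{N-1}+\dots+1$. All return times on $K_{N,\varepsilon}$ are $L+O(1)$. Hence the flow on the corresponding invariant set has entropy $(\log\beta_N+o(1))/L$.

### B. Local optimality

Take a finite arc of an extremal through $K_{N,\varepsilon}$, and extend it backward to $\Sigma$. Consider there the cone

$$0\le\delta\lambda\le(4/G_0)\,\delta E.$$

The entry $\varepsilon^2/\hat a^2$ in (16) lies between two positive constants depending only on $N$. So the product of the three matrices maps the cone into a cone $c_N\le\delta\lambda/\delta E\le2/G_0$ with $c_N>0$, and no factor decreases $\delta E$. For small $\varepsilon$, the true variational flow therefore preserves the cone from one return to the next and keeps $\delta E>0$ in between.

Let a short curve in $\Sigma$, tangent to $(\delta E,\delta\lambda)=(1,0)$ at the initial point, evolve under the flow. It sweeps out an immersed rectangle in $H=-\varepsilon^2$. The rectangle is Lagrangian, because it is tangent to the Hamiltonian vector field and lies in one level. Thus $p^\top dx=dW$ on it for some function $W$. Since $\delta E\ne0$ and $\dot\tau\ne0$, its projection to the state space is a local diffeomorphism along the arc.

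Consider a competing trajectory with control $\tilde u$ and the same endpoints. Suppose it is uniformly close to the arc once both time intervals are rescaled to $[0,1]$. It then lifts to the rectangle with the same endpoints as the arc. Along the lift, with $u=-p^\top g$, equation (2) gives

$$\tfrac12\tilde u^2+\varepsilon^2=-\dot W+\tfrac12(\tilde u-u)^2.$$

Its cost (3) therefore exceeds that of the arc unless $\tilde u=u$ almost everywhere, in which case it is the arc itself. This is the sense in which we call the arc a *strict local minimizer*.

### C. Nonintegrability

We follow Moser's argument [16]. Let $Q$ be a real-analytic first integral on a connected neighborhood $U$ of the figure-eight $\{p=0,\ E=0\}$. For small $\varepsilon$, the extremals through $K_{2,\varepsilon}$ and through its local stable curves stay in $U$ in forward time.

The alternating sequence corresponds to one periodic extremal. So $Q$ takes a single value on the local stable curves of all points whose sequence is eventually alternating. Infinitely many of these curves accumulate on the local stable curve of any given point of $K_{2,\varepsilon}$. By analyticity, $Q$ is constant on each short segment transversal to that curve. It is thus constant on an open subset of the level $H=-\varepsilon^2$.

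This holds for every small $\varepsilon$. By Fubini's theorem, $dQ\wedge dH$ vanishes on a set of positive measure, and hence on all of $U$. This completes the answer to Problem 1.

**Theorem 4.1.** *For every $N\ge2$ and all sufficiently small $\varepsilon$, depending on $N$, the map $R_\varepsilon$ has a compact hyperbolic set $K_{N,\varepsilon}$ with the following properties.*

1. *Recording $+$ for going over the top and $-$ for turning back conjugates $R_\varepsilon$ on this set to the shift on $\mathcal S_N$.*
2. *Along the corresponding extremals, $E$, $p$ and $u$ are $\tilde O(\varepsilon)$. The flow on them has topological entropy $(\log\beta_N+o(1))/\log(1/\varepsilon)$, and $\beta_N\to2$ as $N\to\infty$.*
3. *Every finite arc of these extremals is a strict local minimizer of $J_\varepsilon$ with fixed endpoints and free duration. In particular, it is a strict local minimizer of $\int u^2dt$ with fixed endpoints and fixed duration.*

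*Furthermore, every real-analytic first integral $Q$ of (2) on a connected neighborhood of $\{p=0,\ E=0\}$ satisfies $dQ\wedge dH\equiv0$.*

**Remark 4.1.** The alternating sequence gives $z_n=\pm\frac12$, where $D\mathcal D$ has trace $6$. As $\varepsilon\to0$, the control along this periodic extremal tends to zero, while its expansion factor per passage tends to $3+2\sqrt2$.

## V. Mechanism of transport along the cylinder

### A. An adiabatic invariant

Fix $E_{\min}\in(-2,-1)$ and put $\ell=\varepsilon\sqrt{2G_0L}$. Number the passages of an extremal. Let $\lambda_n,\hat a_n$ be the values at the start of passage $n$, and let $a_n$ be its apex energy. Define

$$w_n=\sqrt{G(a_n)}\,\lambda_n/\varepsilon,\qquad I_n=\tfrac12w_n^2-P(a_n).$$

A passage is *regular* if it satisfies (10) and

$$E_{\min}\le a_n\le-\ell/4,\qquad|I_n|\le2\sqrt L.$$

A regular passage is *outer* if $|a_n|\le\sqrt\varepsilon$, and *inner* otherwise. By (4), a regular passage satisfies:

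- $|w_n|\le(1+o(1))\sqrt{2L}$ in all cases;
- $|w_n|\ge\frac12\sqrt L$ if $|a_n|\le\varepsilon^{1/5}$;
- $|w_n|=(1+o(1))\sqrt{2L}$ if $|a_n|\le10\ell$.

By (14), $\hat a_{n+1}-a_n=O(\ell)$, and more precisely

$$\hat a_{n+1}-a_n=\ell\big(w_n/\sqrt{2L}+o(1)\big)\qquad\text{if }|a_n|\le\varepsilon^{1/5}.\tag{19}$$

Consequently, if $w_n<0$ or $a_n\le-3\ell/2$, the next passage satisfies (10) and has $a_{n+1}\le-\ell/4$. We assume this for the rest of the subsection. Then $|a_{n+1}|\asymp|a_n|$.

Formulas (13), (14) and (6) give $a_{n+1}-a_n=G(a_n)\lambda_{n+1}+\tilde O(\varepsilon^2)$. Taylor's formula then gives

$$\sqrt{G(a_{n+1})}=\sqrt{G(a_n)}\,\Big(1+\tfrac12G'(a_n)\lambda_{n+1}+\tilde O(\varepsilon^2/|a_n|)\Big).$$

Multiply this by (15). The terms containing $G'$ cancel up to $\tilde O(\varepsilon^3/|a_n|)$. Since $P'(a)\asymp1/|a|$ on $[E_{\min},0)$, we obtain

$$\begin{aligned}a_{n+1}-a_n&=\varepsilon\sqrt{G(a_n)}\,w_{n+1}+\tilde O(\varepsilon^2),\\w_{n+1}-w_n&=\varepsilon\sqrt{G(a_n)}\,P'(a_n)\,(1+\tilde O(\varepsilon)).\end{aligned}\tag{20}$$

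Thus $w_n$ increases, by steps $\asymp\varepsilon/|a_n|$. These steps are at least $c\varepsilon$ and are $o(1)$. Expanding $I_{n+1}-I_n$ to second order, with (4) and (20), gives

$$I_{n+1}-I_n=\tilde O(\varepsilon^2/|a_n|)+O(\ell^2/a_n^2).$$

Now sum over a run of regular passages. Since $w_n$ is increasing and bounded, $\sum\varepsilon/|a_n|=O(\sqrt L)$. So the first term contributes $\tilde O(\varepsilon)$, and the second contributes $\tilde O(\sqrt\varepsilon)$ over the inner passages. The outer passages form at most one descending and one ascending group. In each group the numbers $|a_n|$ are at least $\ell/4$ and are spaced by $\asymp\ell$. They contribute $O(\sum k^{-2})$. Hence

$$I_n\text{ varies by }O(1)\text{ along a regular run, and by }o(1)\text{ along an inner run.}\tag{21}$$

To count passages, define $\phi$ on $(\pi,\infty)$ by $\phi(P(a))=1/(\sqrt{G(a)}\,P'(a))$ for $-2<a<0$. It is analytic and positive, and $\phi(r)\asymp\exp(-r)$ as $r\to\infty$. By (20),

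$$\varepsilon=(1+o(1))\,\phi\big(\tfrac12w_n^2-I_n\big)\,(w_{n+1}-w_n).\tag{22}$$

The sums of (22) will converge to

$$\mathcal N(q)=\int_{\mathbb R}\phi\big(q+\tfrac12w^2\big)\,dw=\sqrt2\int_q^\infty\frac{\phi(r)\,dr}{\sqrt{r-q}}.$$

This function is analytic. To see it, split the last integral at a fixed $r_1>q$ and substitute $r=q+(r_1-q)s^2$ in the finite part. Also, $\mathcal N$ is positive and tends to zero at infinity. It is therefore *nonconstant on every interval*.

### B. Prescribing one descent

Call an interval $[b,b']\subset(E_{\min},0)$ a *window* if $\mathcal N(P(b))\ne\mathcal N(P(b'))$. Every subinterval of $(E_{\min},0)$ contains a window.

Call a continuous path in $\Sigma$ a *front* if, along it,

$$|\hat a|\le\ell/2,\qquad\nu:=G_0\lambda/\ell\in[0.9,1.1],$$

and $\hat a$ takes both values $\pm\ell/5$. Fronts clearly exist.

Fix a window. We claim that, for small $\varepsilon$, every front has a subpath whose extremals behave as follows. They go over the top once. They then only turn back, descending to a least apex energy in $[b-o(1),b'+o(1)]$. After a common number of passages they form a new front.

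We say that a function *runs through* an interval if it stays in the interval and takes both endpoint values. A continuous function whose range contains an interval runs through it on some subpath.

*1) Going over the top.* Pass to a subpath on which $\hat a=\ell/(2Lk)$, with $k$ running through $[3/2,3]$. Condition (10) holds, and this passage, numbered $0$, goes over the top. Since $\ell^2=2G_0L\varepsilon^2$, formula (14) gives

$$G_0\lambda_1/\ell=\nu-k+o(1),\qquad a_1=(\nu-k+o(1))\,\ell.$$

Hence $I_1=\big((k-\nu)^2-1+o(1)\big)L$. This is below $-L/2$ at $k=3/2$ and above $2L$ at $k=3$. Pass to a subpath on which $I_1$ runs through $[-\sqrt L,\sqrt L]$. On it, $a_1=-(1+o(1))\ell$ and $w_1<0$, so passage $1$ is regular.

*2) Selecting the depth.* Let $n_0=\lfloor\varepsilon^{-3/4}\rfloor$. By induction using (19)–(21), the first $n_0$ passages are regular, with $|a_n|\asymp n\ell\le\varepsilon^{1/5}$ and $w_n\le-\frac12\sqrt L$. Passage $n_0$ is inner. The function $I_{n_0}=I_1+O(1)$ is continuous on the path. We may therefore pass to a subpath on which $q=-I_{n_0}$ runs through $[P(b),P(b')]$.

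While the passages remain inner, (21) gives

$$P(a_n)=q+\tfrac12w_n^2+o(1).$$

Thus $a_n\ge b-o(1)>E_{\min}$, and regularity continues. Since $w_n$ grows by at least $c\varepsilon$ per passage and is $O(\sqrt L)$, the inner run ends after $\tilde O(1/\varepsilon)$ passages. By (19), it can end only with $w_n>0$. So $w_n$ has crossed zero, by a step $o(1)$, and

$$\min_na_n=P^{-1}(q)+o(1).$$

After the inner run, $a_n$ rises in steps $\asymp\ell$. The passages stay regular up to and including the first one with $a_n>-3\ell/2$.

*3) Returning to the separatrix.* Let $\theta$ be the real index at which the piecewise linear interpolation of $n\mapsto a_n$ crosses $-2\ell$ upward. This crossing is unique and has positive slope, so $\theta$ is continuous on the path.

There are only $o(1/\varepsilon)$ outer passages. Over the inner ones, the sum of (22) is a Riemann sum with mesh $o(1)$ and a Gaussian majorant, and its range of $w$ exhausts $\mathbb R$. Hence, uniformly on the path,

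$$\varepsilon\theta=\mathcal N(q)+o(1).$$

By the definition of a window, $\theta$ covers an interval of length $\asymp1/\varepsilon$.

Choose an integer $n$ and a subpath on which $n-\theta$ runs through $[3/4,5/4]$. Near energy $-2\ell$ the steps in (19) are $(1+o(1))\ell$. Therefore $a_{n-1}\le-3\ell/2$, passage $n$ is regular, and

$$\hat a_{n+1}=(n-\theta-1+o(1))\,\ell,\qquad G_0\lambda_{n+1}/\ell=1+o(1).$$

These points form a front, which proves the claim. The required smallness of $\varepsilon$ depends on the window and on $E_{\min}$, but not on the front.

### C. Connection with the hanging and upright equilibria

*1) Departure from the hanging position.* We show that some front consists of extremals that started there at rest. By Theorem A, there are coordinates $\zeta$ near the hanging point in which the free motion is $\dot\zeta=\omega\zeta^\perp$, a rotation at the rate $\omega=\pi/P(E)$. Write $p^\top dx=\varepsilon\psi^\top d\zeta$. In the time $d\varphi=\omega\,dt$, the extremals with $H=-\varepsilon^2$ are the zero-level orbits of

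$$\frac{H+\varepsilon^2}{\varepsilon\omega}=\psi^\top\zeta^\perp+\varepsilon K,\qquad K=\frac{1-\frac12(\psi^\top g)^2}{\omega}.$$

The first term generates a $2\pi$-periodic flow, so Theorem C applies in the rotating frame. The averaged system conserves $\psi^\top\zeta^\perp$ and the average $\bar K$ of $K$.

Take $x(0)=0$ and $p(0)=\varepsilon(s,\sqrt2)$ with $s\in[2,3]$. Then $H=-\varepsilon^2$ and $\bar K=(2-s^2)/4$. In the averaged motion $\psi^\top\zeta^\perp=0$, that is, $\mu=0$. Hence, for $\zeta\ne0$,

$$I:=\tfrac12G\lambda^2/\varepsilon^2-P=-\pi\bar K>0,\qquad dE/d\varphi=G\lambda/\pi.$$

The averaged orbit leaves $\zeta=0$ at once, so $\lambda>0$. Fix a small $c>0$. At $\varphi=\pi c/\varepsilon$, its energy $\bar E(s)$ satisfies

$$\int_{-2}^{\bar E}\frac{dE}{\sqrt{2G(I+P)}}=c,$$

where the integral converges because $G\asymp E+2$ near $-2$. We take $E_{\min}$ below all the values $\bar E(s)$.

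At this time the true orbit is $O(\varepsilon)$-close to the rotated averaged one. Its polar angle thus varies with $s$ by an amount bounded independently of $\varepsilon$. After a bounded further time, the orbits reach $\Sigma$ continuously in $s$. There they begin a regular inner passage with $a_1=\bar E+o(1)$, $w_1>0$ and $I_1=I+o(1)$. From then on they rise as in Section V-B, and summing (22) gives

$$\varepsilon\theta=\int_{-2}^0\frac{dE}{\sqrt{2G(I+P)}}-c+o(1).$$

The integral is strictly decreasing in $I=\pi(s^2-2)/4$. So $\theta$ again covers an interval of length $\asymp1/\varepsilon$, and step 3 produces a front.

*2) Arrival at the upright position.* We show that every front contains an extremal that reaches the upright position at rest. Represent the front with $\dot y>0$. The equilibrium $O=(\pi,0,0,0)$ of (2) is hyperbolic, with double eigenvalues $\pm1$. Let $B$ be a closed ball about $O$, so small that every half orbit contained in $B$ converges to $O$.

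As $\varepsilon\to0$, fronts shrink to a point of the separatrix $\{p=0,\ E=0\}$. Their orbits therefore follow the separatrix into $B$ and stay in $B$ for a time tending to infinity. They eventually leave, because $H\ne0$.

For small $\varepsilon$, each such orbit meets $\{y=\pi\}\cup\{\dot y=0\}$ before leaving $B$. Otherwise, a limit of exit points would be a point of $\partial B$ whose backward orbit tends to $O$ and satisfies $y\le\pi$, $\dot y\ge0$. This forces $y\equiv\pi$, hence $u\equiv0$ and $p\equiv0$, which is impossible on $\partial B$.

Consider the points of the front whose first meeting has $y=\pi$ and $\dot y>0$. Consider also those whose first meeting has $\dot y=0$ and $y<\pi$. The first set is open by transversality. So is the second: at $\dot y=0$ we have $H=p_2\ddot y+\frac12u^2<0$, which forces $\ddot y\ne0$. By Proposition 3.1, the two sets contain the points with $\hat a=\ell/5$ and $\hat a=-\ell/5$, respectively. A path is connected, so some point lies in neither set. Its orbit reaches $y=\pi$ with $\dot y=0$.

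*3) Concatenation.* Let $\eta>0$. Choose $E_{\min}$ close to $-2$, and choose finitely many windows such that each point of $[-2,0]$ is within $\eta/2$ of all points of one of them. For small $\varepsilon$, Section V-B applies to all these windows and can be iterated any number of times. Together with parts 1 and 2, it gives a swing-up extremal for every finite list of windows.

For a two-sided sequence, realize the terms with indices $|j|\le r$, and label as passage $0$ the crossing that precedes descent $0$. For fixed $\varepsilon$, the starting points of these passages lie in a compact set on which (10) holds. On this set $R_\varepsilon$ and the apex energy are continuous. The number of passages between consecutive crossings is bounded by $\tilde O(1/\varepsilon)$. A diagonal subsequence as $r\to\infty$ therefore gives an extremal realizing the whole sequence. We arrive at the answer to Problem 2.

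**Theorem 5.1.** *For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds on each level $H=-\varepsilon^2$ with $0<\varepsilon<\varepsilon_0$.*

1. *For every sequence $(E_j)_{j\in\mathbb Z}$ in $[-2,0]$, there is an extremal defined for all time that goes over the top exactly at times $\dots<t_j<t_{j+1}<\cdots$, with*
$$\Big|\min_{t_j\le t\le t_{j+1}}E(t)-E_j\Big|<\eta\quad\text{for each }j.\tag{23}$$
2. *For every finite list $E_1,\dots,E_r$ in $[-2,0]$, there is an extremal on an interval $[0,t_{r+1}]$ that starts at rest in the hanging position and ends at rest in the upright position. It goes over the top exactly at times $t_1<\dots<t_r<t_{r+1}$ excluding the last, and satisfies (23) for $1\le j\le r$.*

*These extremals stay within distance $\eta$ of the closure of $\Gamma$.*

**Remark 5.1.** Taking $E_j\equiv-2$ shows that every neighborhood of the hanging equilibrium of (2) is visited infinitely often by a bounded extremal that also goes over the top infinitely often. This strengthens the instability statement of [1, Proposition 4.1].

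## VI. Conclusions

We have shown that the minimum-energy extremals of the pendulum (1) are not analytically integrable. On small negative levels of $H$, their motion near the separatrix converges to the Hénon–Devaney map and contains horseshoes of locally optimal arcs. On the same levels, extremals descend and climb the cylinder $\Gamma$ in any prescribed order, within a fixed tolerance, and can do so during an exact swing-up. Only one constant of the pendulum, $G_0$, enters the scaling, and none remains in the limit map.

The optimality proved in Theorem 4.1 is local. We have not shown that the extremals of Theorem 5.1 are hyperbolic or locally optimal. The level $H=0$, which carries the infinite-horizon extremals of [1], is not covered by these theorems.

## Appendix: Normal forms, persistence and averaging

**Theorem A** ([17], [18]). *Near a nondegenerate critical point of a real-analytic Hamiltonian with one degree of freedom, there are analytic canonical coordinates $(\zeta_1,\zeta_2)$ in which the Hamiltonian is an analytic function of $\zeta_1\zeta_2$ at a saddle, and of $\zeta_1^2+\zeta_2^2$ at a center.*

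**Theorem B** ([19, Theorem 18.2.1]). *Let $K$ be a compact hyperbolic set of a diffeomorphism defined on a neighborhood of $K$. Every sufficiently $C^1$-close map has a hyperbolic set on which it is conjugate to the original map on $K$. The conjugacy tends uniformly to the identity as the $C^1$ distance tends to zero.*

**Theorem C** ([20, Chapter 2]). *Let $V(\xi,\varphi)$ be smooth and periodic in $\varphi$, with mean $\bar V(\xi)$. Suppose that the solutions of $d\xi/d\varphi=\varepsilon\bar V(\xi)$ from a compact set of initial points remain in a compact subset of the domain for $0\le\varphi\le c/\varepsilon$. Then, for small $\varepsilon$, the solutions of $d\xi/d\varphi=\varepsilon V(\xi,\varphi)$ from the same points exist on this interval and differ from them by $O(\varepsilon)$, uniformly.*
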